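# Product-Free k-valued Non-Associative Lambek Grammars: Two Letters are Universal for Learning, but the VC Dimension is at Most Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Béchet and Foret proved that rigid grammars of the non-associative Lambek calculus *NL* cannot be learned from strings, by exhibiting a limit point over three letters. We determine how far this negative result extends for grammars without product.

In Gold's model it extends as far as possible. Every countable family of languages is, after one recoding of sentences, a family of rigid *NL* languages over two letters and one primitive type. No learner succeeds, even with a fixed finite number of simultaneous guesses.

When sentence length is bounded, the difficulty has an exact order of growth. On strings of length at most $n$, the $k$-valued *NL* grammars over $s\ge4$ letters have VC dimension $\Theta((ksn)^2)$, provided $n\ge4\lceil\log_2k\rceil+4$. The upper bound places no restriction on the size or order of types. If empty antecedents are allowed, the dimension is exponential in $n$, already for rigid grammars over four letters.

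## 1 Introduction

A categorial grammar is $k$-valued when each letter has at most $k$ types, and rigid when $k=1$. For classical categorial grammars, this bound makes identification from strings possible in the model of Gold (1967), as shown by Kanazawa (1998). Rigid classical grammars over two letters can even be learned in linear time (Seginer, 2002).

For the calculi of Lambek (1958; 1961) the bound is not sufficient. Foret and Le Nir (2002a; 2002b) found limit points for several variants. Béchet and Foret (2003) then treated *NL*, with the languages $\{a^rbc\mid r\le n\}$ and their union. Their grammars work throughout the Lambek hierarchy.

That obstruction is a mild one. A learner allowed two guesses handles the whole family, by proposing the union together with the least consistent member. The result therefore leaves open how hard the class is, and whether it is equally hard in all the calculi.

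For the associative calculi much is known, because one type per letter and a compound target type suffice for every context-free language without the empty word (Safiullin, 2007; Kuznetsov, 2021). This route is closed for product-free *NL* and for its variant $NL_\emptyset$ with empty antecedents, whose $k$-valued classes form strict hierarchies (Béchet and Foret, 2005). Vishnikin and Okhotin (2025) encode any single context-free language in a rigid classical grammar. A lower bound for learning, however, needs one coding for a whole family.

We prove three results, all for grammars without product.

- In *NL* and in $NL_\emptyset$, the $k$-valued grammars over $s$ letters encode every countable family of languages exactly when $ks\ge2$.
- In *NL*, their VC dimension on strings of length at most $n$ is $O((ksn)^2)$. This order is attained when $s\ge4$ and $n\ge4\lceil\log_2k\rceil+4$.
- In $NL_\emptyset$, the dimension is exponential in $n$ as soon as $s\ge4$.

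Section 2 fixes definitions and proves the facts on derivability that we need. Section 3 gives the universal construction, and Section 4 the bounds on dimension. Section 5 closes with remarks.

## 2 Background

### 2.1 Categorial Grammars

**Types.** Types are built from primitive types with $/$ and $\backslash$. There is no product. In the $/$-type $A/B$ and in the $\backslash$-type $B\backslash A$, we call $A$ the *numerator* and $B$ the *denominator*. We write $X^0\backslash A=A$ and $X^{j+1}\backslash A=X\backslash(X^j\backslash A)$. Primitive types have order 0, and both $A/B$ and $B\backslash A$ have order $\max(ord(A),ord(B)+1)$.

**Derivations.** A *term* is a type or a pair $(\Gamma,\Delta)$ of terms. The calculus *NL* has the axioms $A\vdash A$, the rules

$$\frac{\Gamma\vdash B\qquad\Delta[A]\vdash C}{\Delta[(A/B,\Gamma)]\vdash C}\ /L\qquad\qquad\frac{(\Gamma,B)\vdash A}{\Gamma\vdash A/B}\ /R$$

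and their mirror images for $\backslash$. In $NL_\emptyset$ the term $\Gamma$ may be empty, and the empty term is neutral for pairing. A type derivable from the empty term is a *theorem*.

Cut is admissible in both calculi. Hence the right rules are invertible. Both connectives are monotone in the numerator and antitone in the denominator. We also use the lifting laws $A\vdash C/(A\backslash C)$ and $A\vdash(C/A)\backslash C$.

**Languages.** A grammar $G$ assigns a finite, possibly empty, set of types to each letter. A non-empty string is in $\mathcal L_{NL}(G)$ if some bracketing of some choice of types for its letters derives the primitive type $S$ in *NL*. We define $\mathcal L_{NL_\emptyset}(G)$ in the same way.

### 2.2 Learning, Universality and Dimension

**Texts and limit points.** A *text* for a language is an infinite sequence whose entries are exactly its strings. A language is a *limit point* of a class if it is in the class and is the union of a strictly increasing sequence of members.

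**Lists.** An *$m$-list learner* is any function from finite sequences of strings to lists of at most $m$ languages (see Charikar et al., 2025). We use a generous criterion. The learner *succeeds* on $L$ if, on every text for $L$, all but finitely many of its lists contain a language that differs from $L$ by a finite set.

**Universality.** A class of grammars over $\Sigma$ is *universal* if the following holds for every sequence $K_0,K_1,\dots$ of languages over a finite alphabet $\Omega$. There is a map $\pi$ from a regular subset of $\Sigma^+$ onto $\Omega^*$ such that:

- every $\pi^{-1}(K_i)$ is the language of a grammar in the class;
- $\pi$ is computable if the relation $w\in K_i$ is decidable in $(w,i)$.

This is a reduction between learning problems, of the kind studied by Jain and Sharma (1994). A text for $K_i$ yields a text for $\pi^{-1}(K_i)$ by dovetailing through preimages. A grammar for $\pi^{-1}(K_i)$ decides whether $w\in K_i$, by parsing one preimage of $w$. A learner for the class would thus give a learner for the family. The coding is injective on languages and commutes with arbitrary unions, so it reproduces every configuration of limit points.

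**Dimension.** A class *shatters* a finite set of strings if each subset is the intersection of that set with a language of the class. We write $VC_{NL}(k,s,n)$ for the largest size of a set of strings of length at most $n$ shattered by the $k$-valued *NL* grammars over $s$ letters. We define $VC_{NL_\emptyset}(k,s,n)$ likewise.

### 2.3 Some Useful Tools

**Counts.** The *count* of a type lies in the free abelian group on the primitive types. It is given by $\#p=p$ and $\#(A/B)=\#(B\backslash A)=\#A-\#B$. The count of a term is the sum over its leaves. The two sides of a derivable sequent have the same count (van Benthem, 1986).

**Reductions.** For non-empty terms, let $\Rightarrow$ be the least relation such that:

- $A\Rightarrow A$;
- if $\Gamma\Rightarrow A/B$, $\Delta\Rightarrow C$ and $C\vdash B$, then $(\Gamma,\Delta)\Rightarrow A$;
- if $\Gamma\Rightarrow B\backslash A$, $\Delta\Rightarrow C$ and $C\vdash B$, then $(\Delta,\Gamma)\Rightarrow A$;
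- in $NL_\emptyset$ only: if $\Gamma$ reduces to $A/B$ or $B\backslash A$ and $B$ is a theorem, then $\Gamma\Rightarrow A$.

These are the generalized applications of Béchet and Foret (2005; 2006). The next lemma is essentially theirs, and goes back to the normal forms of Buszkowski (1986) and Kandulski (1988).

**Lemma 1.** *In either calculus, a non-empty term $\Gamma$ derives $C$ iff $\Gamma\Rightarrow A$ and $A\vdash C$ for some $A$. When $C$ is primitive, one can take $A=C$.*

*Proof.* Reductions are derivable, which gives one direction. For the other we use induction on a cut-free derivation. Axioms are immediate.

For $/L$, we have $(A/B,\Gamma)\Rightarrow A$, by induction if $\Gamma$ is non-empty and by the last clause otherwise. We graft this reduction into the one given by induction for $\Delta[A]$.

For $/R$, induction gives $(\Gamma,B)\Rightarrow A'$ with $A'\vdash A$. This reduction uses some $\Gamma\Rightarrow D$, and then $(D,B)\Rightarrow A'$ too. Hence $D\vdash A/B$. The rules for $\backslash$ are symmetric. ∎

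**Lemma 2.** *In NL:*

*(a) $A\vdash p$ iff $A=p$, for $p$ primitive.*

*(b) $A\vdash C/B$ iff either $A=A_1/A_2$ with $A_1\vdash C$ and $B\vdash A_2$, or $B=B_1\backslash B_2$ with $A\vdash B_1$ and $B_2\vdash C$.*

*(c) $A\vdash B\backslash C$ iff either $A=A_2\backslash A_1$ with $A_1\vdash C$ and $B\vdash A_2$, or $B=B_2/B_1$ with $A\vdash B_1$ and $B_2\vdash C$.*

*Proof.* In *NL* a single type reduces only to itself. Apply Lemma 1 to $A\vdash p$, to $(A,B)\vdash C$ and to $(B,A)\vdash C$. ∎

**Lemma 3.** *Suppose that a sequent with non-empty antecedent is derivable in $NL_\emptyset$, and that no denominator occurring in it, at any depth, is a theorem. Then it is derivable in NL.*

*Proof.* In a cut-free derivation, a premise with empty antecedent can only be the first premise of a left rule. Its succedent would be a denominator occurring in the final sequent. ∎

## 3 A Universal Construction

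### 3.1 Method overview and remarks

In the grammars of Béchet and Foret (2003), the letter $b$ carries a countdown. It consumes up to $n$ copies of $a$, and $c$ accepts whatever remains of its type. We keep this idea and change it in two ways.

- The last letter accepts an arbitrary prescribed set of values of the countdown. We call the type that does this a *filter*.
- When the countdown reaches zero, $a$ acts as a functor and restarts it.

The second change appears circular. The type of $a$ contains the countdown, whose denominators must in turn accept the type of $a$. We avoid the circle because a filter does not mention the denominators of the types it tests.

Common upper bounds of types have been studied by Pentus (1994) and, for *NL*, by Foret (2003). A filter is an upper bound that also excludes prescribed types.

The result is a counter modulo $d$, for any $d$, with a fixed number of letters. A coding lemma then shows that periodic sets suffice for universality.

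### 3.2 Definitions and Main Results

**Definition 1 (filters).** Relative to a base type $O$, put

$$F(I_0)=I_0,\qquad F(I_0,I_1,\dots,I_m)=(O/I_0)\backslash F(I_1,\dots,I_m).$$

A set $P\subseteq\mathbb N$ is *periodic*, with period $d\ge1$, if $r\in P\iff r+d\in P$ for all $r\ge0$. Fix such $P$ and $d$.

**Definition 2 (three letters).** Let $O=p$ and $H=q/(p\backslash q)$. For $0\le j<d$, let $I_j=H$ if $d-1-j\in P$, and $I_j=p$ otherwise. With $d$ entries in each filter, put

$$X=F(p,\dots,p,H)/p,\qquad T_j=X^j\backslash H,\qquad J=F(I_0,\dots,I_{d-1}),$$

$$G'_P=\{a\mapsto T_{d-1}/H;\quad b\mapsto T_{d-1};\quad c\mapsto J\backslash S\}.$$

**Definition 3 (two letters, one primitive type).** Let

$$Q_0=(S/S)/S,\quad Q_1=(S/Q_0)\backslash S,\quad Q_2=S/(Q_1\backslash S),\quad Q_3=(S/Q_2)\backslash S.$$

Write $\langle i,j\rangle=Q_i/(S\backslash Q_j)$, and put

$$O=\langle0,3\rangle,\qquad M=\langle1,3\rangle,\qquad H=\langle2,3\rangle,\qquad V=\langle0,0\rangle.$$

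For $0\le j<d$, let $I_j=H$ if $d-1-j\in P$, and $I_j=M$ otherwise. With $d$ entries in each filter and $I\in\{M,H\}$, put

$$X=V/M,\qquad T_j=X^j\backslash H,\qquad J=F(I_0,\dots,I_{d-1}),$$

$$Y=F(H,\dots,H)/M,\qquad W_I=((O/M)/I)\backslash Y,$$

$$D=S/J,\qquad E=T_{d-1}/W_H,$$

$$G_P=\{a\mapsto D/W_M;\quad b\mapsto(X/M)\backslash E\}.$$

In $G'_P$ the type $J$ has order at most 4, and the grammar has order at most 5. In $G_P$ the types $O,M,H$ have order 8, the types $T_j,J,Y,W_I$ have order at most 10, and the grammar has order at most 11.

**Proposition 1 (language description).** *For every periodic set $P$:*

- $\mathcal L_{NL}(G'_P)=\{a^rbc\mid r\in P\}$;
- $\mathcal L_{NL}(G_P)=\mathcal L_{NL_\emptyset}(G_P)=\{(ab)^{r+2}b\mid r\in P\}$.

*Each of these strings is generated with a single bracketing, which does not depend on $P$.*

**Proposition 2 (universality).** *In NL and in $NL_\emptyset$, the class of $k$-valued product-free grammars over $s$ letters is universal iff $ks\ge2$. One primitive type and order at most 11 then suffice. In NL, the rigid grammars with three letters, three primitive types and order at most 5 are also universal.*

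The last class has the same parameters as the grammars of Béchet and Foret (2003).

**Corollary 3 (no bounded list suffices).** *Each universal class named in Proposition 2 generates a non-empty family of infinite languages, all of which are limit points of that family. For no $m$ does an $m$-list learner succeed on the whole family.*

### 3.3 Details of proof for filters

Derivability is in *NL* unless stated otherwise.

**Lemma 4.** *Suppose that $O\vdash I_i$ and that no $\backslash$-type derives $I_i$, for $0\le i\le m$. Let $F=F(I_0,\dots,I_m)$.*

*(a) $O\vdash F$.*

*(b) Let $X$ be any type with $O/I_i\vdash X$ for all $i$, and let $A$ not be a $\backslash$-type. Then $X^j\backslash A\vdash F$ iff $j\le m$ and $A\vdash I_j$.*

*Proof.* We use induction on $m$. For $m=0$ both claims follow from the hypotheses.

For $m\ge1$, let $F'=F(I_1,\dots,I_m)$, so that $O\vdash F'$. By Lemma 2(c), a type $B$ derives $F$ iff

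$$B\vdash I_0,\qquad\text{or}\qquad B=B_2\backslash B_1\ \text{ with }\ O/I_0\vdash B_2\ \text{ and }\ B_1\vdash F'.\tag{1}$$

The first alternative gives (a). It is the only possible alternative for $B=A$. For $B=X^j\backslash A$ with $j\ge1$ only the second is possible, and it amounts to $X^{j-1}\backslash A\vdash F'$. The induction hypothesis gives (b). ∎

### 3.4 Details of proof for $G'_P$

We have $p\vdash H$ by lifting. By Lemma 2, $H\nvdash p$ and no $\backslash$-type derives $p$ or $H$. Lemma 4(a) and monotonicity give $p/H\vdash p/p\vdash X$. So Lemma 4(b) applies to both filters.

It gives $T_{d-1}\vdash F(p,\dots,p,H)$, and hence $T_{d-1}/H\vdash X$. It also shows that $T_j\vdash J$ iff $d-1-j\in P$.

Consider the types $T_0,\dots,T_{d-1}$, of count $p$, together with $T_{d-1}/H$, $J\backslash S$ and $S$, of counts $0$, $S-p$ and $S$. Their denominators are $p\backslash q$, $X$, $H$ and $J$. By counts, none of these types derives $p\backslash q$, only $T_{d-1}/H$ derives $X$, and only the $T_j$ can derive $H$ or $J$. Among the $T_j$, only $T_0$ derives $H$.

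The only reductions between these types are therefore

$$(T_{d-1}/H,\ T_j)\Rightarrow T_{j-1}\quad(j\ge1),\qquad(T_{d-1}/H,\ T_0)\Rightarrow T_{d-1},$$

$$(T_j,\ J\backslash S)\Rightarrow S\quad(d-1-j\in P).$$

So the strings reducing to $T_j$ are the right-nested $a^rb$ with $r\equiv d-1-j\pmod d$. Lemma 1 gives the first part of Proposition 1. ∎

### 3.5 Details of proof for $G_P$

Counts are now integer multiples of $S$, and we write them as integers. Each $Q_i$ has count $-1$, and each $\langle i,j\rangle$ has count 1.

**Lemma 5.** *We have $O\vdash M\vdash H$, $O\vdash V$ and $S\vdash V$, whereas $H\nvdash M$, $M\nvdash V$ and $S\nvdash H$. No $\backslash$-type derives any of $O,M,H,V$.*

*Proof.* Lifting gives $Q_0\vdash Q_1\vdash Q_2\vdash Q_3$. By Lemma 2(b), $Q_1\nvdash Q_0$. For $i=1,2$, the types $Q_{i+1}$ and $Q_i$ have different main connectives. So $Q_{i+1}\vdash Q_i$ would give $Q_{i+1}\vdash Q_{i-1}$ by Lemma 2, and hence $Q_i\vdash Q_{i-1}$. Thus $Q_i\vdash Q_j$ iff $i\le j$.

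By Lemma 2(c), $S\backslash Q_j\vdash S\backslash Q_{j'}$ iff $j\le j'$. Lemma 2(b) now gives three facts:

- $\langle i',j'\rangle\vdash\langle i,j\rangle$ iff $i'\le i$ and $j\le j'$;
- $S\vdash\langle i,j\rangle$ iff $j\le i$;
- a type that derives $\langle i,j\rangle$ is $S$ or a $/$-type.

All the claims follow. ∎

In particular $O/H\vdash O/M\vdash X$, so Lemma 4 applies to both filters of Definition 3.

Write $\tau_a=D/W_M$ and $\tau_b=(X/M)\backslash E$. Let $\mathcal R$ consist of $\tau_a$, of count $-1$, of $D$ and $E$, of count 0, and of $\tau_b,S,T_0,\dots,T_{d-1}$, of count 1.

**Lemma 6.** *The following table is exact.*

| Functor | Denominator | Members of $\mathcal R$ that derive it | Result |
|---|---|---|---|
| $\tau_a$ | $W_M$ | $\tau_b$ | $D$ |
| $\tau_b$ | $X/M$ | $\tau_a$ | $E$ |
| $E$ | $W_H$ | $\tau_b$ and $T_0$ | $T_{d-1}$ |
| $T_j$, $j\ge1$ | $X$ | $D$ | $T_{j-1}$ |
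| $T_0$ | $S\backslash Q_3$ | none | |
| $D$ | $J$ | $T_j$ with $d-1-j\in P$ | $S$ |

*Proof.* Lemma 4(a) gives $O/M\vdash Y$. By Lemma 2(c), a type $B$ therefore derives $W_I$ iff

$$B\vdash I,\qquad\text{or}\qquad B=B_2\backslash B_1\ \text{ with }\ (O/M)/I\vdash B_2\ \text{ and }\ B_1\vdash Y.\tag{2}$$

In particular $M$ derives $W_M$ and $W_H$. By Lemma 4(b), $M\vdash J$ and $T_{d-1}\vdash F(H,\dots,H)$.

Monotonicity gives $E\vdash Y$ and $D\vdash X$, and then $\tau_a\vdash X/M$. It also gives $(O/M)/I\vdash X/M$, so $\tau_b\vdash W_I$ by (2). Further, $T_0\vdash W_H$ by (2). Lemma 4(b) shows that $T_j\vdash J$ iff $d-1-j\in P$. Every listed entry is thus derivable.

It remains to exclude the other members of $\mathcal R$ that have the right count.

- *Denominator $W_I$.* The second alternative of (2) fails for $S$ and $T_0$, which are not $\backslash$-types. It fails for $T_j$ with $j\ge1$, since $T_{j-1}$ and $Y$ have different counts. Among $S$ and the $T_j$, Lemma 5 allows the first alternative only for $T_0$ and $I=H$.
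- *Denominator $X/M$.* Only $\tau_a$ has count $-1$.
- *Denominator $X$.* This row occurs only when $d\ge2$. By Lemma 2(b), $E\vdash X$ would require the $\backslash$-type $T_{d-1}$ to derive $V$.
- *Denominator $S\backslash Q_3$.* No member of $\mathcal R$ has count $-2$.
- *Denominator $J$.* We have $S\nvdash I_0$, so $S\nvdash J$ by Lemma 4(b). The $\backslash$-type $\tau_b$ does not derive $I_0$, which settles the case $d=1$. For $d\ge2$, the other alternative of (1) requires $O/I_0\vdash X/M$, and the counts differ. ∎

**The language in *NL*.** By Lemma 6, a term whose leaves are $\tau_a$ and $\tau_b$ reduces only to members of $\mathcal R$. The types $D$ and $E$ both arise exactly from the string $ab$.

The type $T_{d-1}$ arises from $ab$ followed by $b$. Each further $ab$ on the left lowers the index by one modulo $d$. So $T_j$ arises exactly from $(ab)^{r+1}b$ with $r\ge0$ and $r\equiv d-1-j\pmod d$.

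The last row and Lemma 1 give the stated language. In every reduction, each $ab$ is a constituent and these constituents are nested to the right.

**The language in $NL_\emptyset$.** A theorem has count 0. The only denominators of count 0 that can occur in $G_P$ are $V/M$, $O/M$ and $O/H$. If one of them were a theorem, then $M\vdash V$ would hold in $NL_\emptyset$, because $M\vdash H$ and $O\vdash V$.

The denominators occurring in $M$ and $V$ have counts $\pm1$ and $\pm2$. Lemma 3 would therefore give $M\vdash V$ in *NL*, contrary to Lemma 5. So no denominator in $G_P$ is a theorem, and Lemma 3 shows that both calculi accept the same bracketed strings. This completes Proposition 1. ∎

### 3.6 From periodic sets to all families

We use the following lemma, proved in Appendix A.

**Lemma 7 (coding).** *For every sequence $K_0,K_1,\dots$ of subsets of $\Omega^*$, there is a surjection $\kappa:\mathbb N\to\Omega^*$ such that every $\kappa^{-1}(K_i)$ is periodic. It is computable if the relation $w\in K_i$ is decidable.*

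**Proof of Proposition 2.** Each class claimed to be universal has a sequence of distinct strings $z_r$ such that $L_P=\{z_r\mid r\in P\}$ is generated for every periodic $P$.

- For $s\ge2$, use $G_P$ and $z_r=(ab)^{r+2}b$.
- For $s=1$ and $k\ge2$, give both types of $G_P$ to the one letter $a$, and use $z_r=a^{2r+5}$.
- For the class of order 5, use $G'_P$ and $z_r=a^rbc$.

In each case put $\pi(z_r)=\kappa(r)$.

If $k=s=1$, a sentence of length $n$ requires $n\cdot\#A=S$ for the one lexical type $A$, so $n=1$. The class then has only two languages and is not universal. ∎

**Proof of Corollary 3.** Take the languages $L_P$ with $P$ periodic and non-empty. Let $d$ be a period of $P$, and let $e\in P$ with $e<d$. For $n\ge1$, obtain $P_n$ from $P$ by removing the residue class of $e-d$ modulo $2^nd$. The removed classes lie in $P$ and decrease strictly. Their least elements tend to infinity, and none contains $e$. So $L_P$ is a limit point of the family.

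Suppose that an $m$-list learner succeeds on the family. We iterate the locking argument of Blum and Blum (1975), in the spirit of the lower bound of Charikar et al. (2025).

Say that a finite sequence from $L_P$ *locks* $P$ if, on it and on all its extensions within $L_P$, the list contains a finite variant of $L_P$. Every finite sequence from $L_P$ extends to one that locks $P$. Otherwise we could alternately extend to a sequence with a wrong list and append the next string of $L_P$, which would give a text on which the learner fails.

Since $L_P$ is a limit point, a sequence that locks $P$ lies within some $L_{P'}$ with $\emptyset\ne P'\subsetneq P$. Extend it within $L_{P'}$ so as to lock $P'$, and repeat. We reach one sequence that locks $m+1$ distinct periodic sets. Any two of these sets differ infinitely, so the list needs $m+1$ members. ∎

## 4 Dimension in the Hierarchy of Systems

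### 4.1 Main Results

**Proposition 4 (quadratic dimension of *NL*).** *For product-free grammars and all $k,s,n\ge1$,*

$$VC_{NL}(k,s,n)\le(ksn)^2+3ksn.$$

*If $s\ge4$ and $m=\lfloor n/2\rfloor-\lceil\log_2k\rceil\ge1$, then*

$$VC_{NL}(k,s,n)\ge k^2\left\lfloor\frac{(s-2)^2}{4}\right\rfloor m^2.$$

*In particular, the dimension is $\Theta((ksn)^2)$, with absolute constants, when $s\ge4$ and $n\ge4\lceil\log_2k\rceil+4$.*

**Proposition 5 (exponential dimension of $NL_\emptyset$).** *For $s\ge4$ and $n\ge3$,*

$$VC_{NL_\emptyset}(1,s,n)\ge2^{\lfloor(n-3)/2\rfloor}.$$

*The grammars use two primitive types and only the connective $/$. Their order grows with $n$.*

### 4.2 Details of proof for *NL*

**Upper bound.** Once the number of arguments is bounded, only finitely many derivability facts matter. This idea appears in the work of Béchet and Foret (2006) on structured examples. Here we count those facts.

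Reserve $k$ lexical entries for each letter, some of them possibly unused. For an entry $e$, let $A_{e,0}$ be its type. Let $A_{e,i+1}$ be the numerator of $A_{e,i}$, when there is one.

In *NL*, a term with at most $n$ lexical leaves reduces only to types $A_{e,i}$ with $i<n$, since each application consumes a non-empty argument. There are $t=ksn$ such pairs $(e,i)$. Record the following data.

- For each pair, whether $A_{e,i}$ is undefined, $S$, another primitive type, a $/$-type or a $\backslash$-type.
- For each two pairs, whether $A_{e,i}$ derives the denominator of $A_{e',i'}$.

By induction on terms, these data determine the pairs to which each term with at most $n$ entries reduces. By Lemma 1 they determine the sentences of length at most $n$. At most $5^t2^{t^2}$ sets of such sentences therefore occur. A shattered set has size at most the binary logarithm of this number, which is at most $t^2+3t$.

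**Lower bound.** Divide the alphabet into $\{a,b\}$ and two sets $\Sigma_1,\Sigma_2$, of sizes $\lfloor(s-2)/2\rfloor$ and $\lceil(s-2)/2\rceil$. Put $\ell=\lceil\log_2k\rceil$ and choose $k$ distinct *tags* in $\{a,b\}^\ell$. A *name* is a letter of $\Sigma_1\cup\Sigma_2$ followed by a tag. Let $\mathcal X$ and $\mathcal Y$ be the sets of names that begin in $\Sigma_1$ and in $\Sigma_2$.

For each $x\in\mathcal X\cup\{b\}$, take a new primitive type $q_x$ and put $H_x=q_x/(p\backslash q_x)$. For $U\subseteq\mathcal X\cup\{b\}$, define

$$I(\emptyset)=p,\qquad I(U)=q_x/\bigl(I(U-\{x\})\backslash q_x\bigr),$$

where $x$ is the last element of $U$ in a fixed order.

By Lemma 2, $A\vdash I(U)$ iff either $A\vdash I(U-\{x\})$, or $A=q_x/A_2$ with $I(U-\{x\})\backslash q_x\vdash A_2$. Induction on $U$ gives three facts:

- $p\vdash I(U)$;
- no $\backslash$-type derives $I(U)$;
- $H_z\vdash I(U)$ iff $z\in U$.

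So Lemma 4 applies to these types, with $O=p$ and $X=p/p$.

Let $Z$ be any set of quadruples $(y,j,x,i)$ with $y\in\mathcal Y$, $x\in\mathcal X$ and $1\le i,j\le m$. Put

$$U_{y,j,i}=\{x\mid(y,j,x,i)\in Z\},\qquad J_{y,j}=F\bigl(I(\{b\}),I(U_{y,j,1}),\dots,I(U_{y,j,m})\bigr).$$

By Lemma 4, $H_b\vdash J_{y,j}$. For $x\in\mathcal X$, the same lemma gives $X^i\backslash H_x\vdash J_{y,j}$ iff $(y,j,x,i)\in Z$. Now assign

$$a\mapsto X,\qquad b\mapsto H_b,\qquad x\mapsto X^m\backslash H_x,\qquad y\mapsto(\cdots(S/J_{y,m})/\cdots)/J_{y,1}.$$

For $k=1$, names are letters and the grammar is rigid. For $k\ge2$, also give $a$ and $b$ new primitive types $e_a$ and $e_b$. Assigning $A$ to a name $ct_1\cdots t_\ell$ then means assigning $(\cdots(A/e_{t_\ell})/\cdots)/e_{t_1}$ to the letter $c$. The grammar is $k$-valued.

We claim that lexical terms reduce only to the following types:

1. $e_a$, $e_b$, and the types of incomplete names;
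2. $X$;
3. $H_b$ and the types $X^i\backslash H_x$ with $0\le i\le m$;
4. the types of the names $y$ and their iterated numerators, down to $S$.

In this list, only $X$ has count 0, and only the types in item 3 have count $p$. None has the count of a type $p\backslash q_z$, and none is $p$. So neither $X$ nor any $H_z$ acts as a functor. Every other application stays in the list, which proves the claim.

A denominator $e_a$ or $e_b$ thus accepts only the corresponding letter, and a denominator $X$ accepts only $a$. The sentences are exactly the strings $yz_1\cdots z_m$ in which each $z_j$ is either $b$, or $a^{m-i}x$ with $(y,j,x,i)\in Z$.

The strings $b$ and $a^rx$ form a prefix code. Hence the strings

$$w(y,j,x,i)=y\,b^{j-1}\,a^{m-i}x\,b^{m-j}$$

are distinct, and $w(y,j,x,i)$ is a sentence iff $(y,j,x,i)\in Z$. They have length at most $2m+2\ell\le n$, and there are $k^2\lfloor(s-2)^2/4\rfloor m^2$ of them.

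For the last assertion of Proposition 4, its hypotheses give $m\ge n/4$ and $\lfloor(s-2)^2/4\rfloor\ge s^2/16$. ∎

### 4.3 Details of proof for $NL_\emptyset$

Derivability is now in $NL_\emptyset$. A denominator that is a theorem is an optional argument, a device used by Foret and Le Nir (2002a; 2002b). We let the number of remaining optional arguments store an integer.

Put $C_0=p/p$ and $C_{i+1}=C_i/C_i$. All these types are theorems. The only *tower* of height 0 is $C_0$. A tower of height $i+1$ is a type $T/C_j$, where $T$ is a tower of height $i$ and $j\le i$. Thus $C_i$ is a tower of height $i$.

A term made of towers has count 0 and contains no $\backslash$. It can therefore reduce only to a tower obtained from its leftmost leaf by taking numerators. If the term has several leaves, the height strictly decreases.

**Lemma 8.** *A tower $T$ of height $i$ derives $C_r$ iff $r\le i$.*

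*Proof.* A tower of positive height derives its numerator, since its denominator is a theorem. So $C_i\vdash C_r$ for $r\le i$. Monotonicity and induction on $i$ then give $T\vdash C_i$.

For the converse we use induction on $r$, the case $r=0$ being trivial. If $T\vdash C_r$ with $r\ge1$, then $(T,C_{r-1})\vdash C_{r-1}$. By Lemma 1, some tower of height less than $i$ derives $C_{r-1}$. Hence $r-1<i$. ∎

**Lemma 9.** *Let $f_0,f_1:\mathbb N\to\mathbb N$ be non-decreasing, with $f_x(j)\ge j$ for all $j$. For binary words define $v(\varepsilon)=0$ and $v(xw)=f_x(v(w))$. For every $\theta\in\mathbb N$ there is a rigid grammar over $\{c,0,1,e\}$ that, for $w\in\{0,1\}^*$, generates $cwe$ iff $v(w)\ge\theta$.*

*Proof.* Let $g_x(i)$ be the least $j$ with $f_x(j)\ge i$. Then $g_x(i)\le i$, and $g_x(i)\le j$ iff $i\le f_x(j)$. Define towers by $T_{x,0}=C_0$ and $T_{x,i+1}=T_{x,i}/C_{g_x(i)}$. Assign

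$$c\mapsto S/C_\theta,\qquad0\mapsto T_{0,\theta+1},\qquad1\mapsto T_{1,\theta+1},\qquad e\mapsto C_0.$$

We show by induction on $|w|$ that, for $i\le\theta$, some bracketing of $we$ derives $C_i$ iff $i\le v(w)$. For the empty word this is Lemma 8. Let $w=xw'$.

Suppose that $i\le v(w)$. Then $g_x(i)\le v(w')$, so $w'e$ derives $C_{g_x(i)}$. The type of $x$ derives $T_{x,i+1}$. Hence $we$ derives $T_{x,i}$, and so $C_i$.

Conversely, suppose that a bracketing $(\Gamma,\Delta)$ of $we$ derives $C_i$. By Lemmas 1 and 8, there is $i'$ with $i\le i'\le\theta$ such that $\Gamma\Rightarrow T_{x,i'+1}$ and $\Delta\vdash C_{g_x(i')}$. The term $\Delta$ brackets $w''e$ for a suffix $w''$ of $w'$. By induction, and because the maps never decrease their argument,

$$g_x(i')\le v(w'')\le v(w').$$

Thus $i\le i'\le v(w)$.

Finally, in a reduction of $cwe$ to $S$, the last functor must be the leaf $S/C_\theta$, applied to all of $we$. Taking $i=\theta$ proves the lemma. ∎

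**Proof of Proposition 5.** Let $m=\lfloor(n-3)/2\rfloor$ and $\beta=2^m+1$. Let $\chi:\mathbb N\to\{0,1\}$ be the characteristic function of any subset of $\{0,\dots,2^m-1\}$. For $l\ge0$ and $0\le j<\beta$, put

$$f_x(l\beta+j)=(l+1)\beta+\begin{cases}\min(2j+x,\ 2^m)&\text{if }l<m,\\ j+\chi(j)&\text{if }l=m,\\ \lfloor(j+x)/2\rfloor&\text{if }l>m.\end{cases}$$

Each of the three expressions is non-decreasing in $j$ and lies between 0 and $\beta-1$. So Lemma 9 applies.

For $j<2^m$, let $w_j$ be the word which, read from right to left, consists of:

1. the $m$ binary digits of $j$, most significant first;
2. the digit 0;
3. the $m$ binary digits of $2^m-1-j$, least significant first.

The first part produces the remainder $j$ modulo $\beta$, and the second produces $j+\chi(j)$. The third produces

$$\left\lfloor\frac{j+\chi(j)+(2^m-1-j)}{2^m}\right\rfloor=\chi(j).$$

Hence $v(w_j)=(2m+1)\beta+\chi(j)$. With $\theta=(2m+1)\beta+1$, the string $cw_je$ is generated iff $\chi(j)=1$. These $2^m$ strings do not depend on $\chi$, and they have length $2m+3\le n$. ∎

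## 5 Conclusion and Remarks

**Identification in the limit.** For product-free *NL* and $NL_\emptyset$, room for two type assignments already gives universality. The bracketings in Proposition 1 do not depend on $P$, so the same conclusion holds for bracketed examples.

**Labelled examples.** Consider product-free *NL* with $s\ge4$ and $n\ge4\lceil\log_2k\rceil+4$, and suppose that both positive and negative examples are available. Section 4.2 bounds the dimension from below and the number of languages from above. Two consequences follow.

- The optimal number of mistakes in online prediction of grammaticality is $\Theta((ksn)^2)$. Indeed, it lies between the dimension and the binary logarithm of the number of languages (Littlestone, 1988).
- Distribution-free learning with error $\epsilon\le1/8$ and confidence $0.99$ takes $\Theta((ksn)^2/\epsilon)$ examples. Indeed, a class of $N$ languages and dimension $d\ge2$ needs $\Omega(d/\epsilon)$ examples (Ehrenfeucht et al., 1989), and $O((\log N)/\epsilon)$ suffice (Blumer et al., 1987).

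These bounds concern information only. We make no claim about running time.

**The hierarchy.** By Safiullin's theorem for the associative calculus $L$ (proved in full in Kuznetsov, 2017), and by its analogue for $L_\emptyset$ (Kuznetsov, 2021), rigid grammars with a compound target $H$ generate every finite set of non-empty strings. A marker of type $S/H$, with $S$ new, makes the target primitive. Their dimension is therefore at least $(s-1)^{n-1}$. Together with Proposition 5, this shows that the quadratic bound for product-free *NL* has no counterpart in the three stronger calculi.

**Length of codings.** The codings in Proposition 2 cannot be short in *NL*. For the family of finite binary languages, any choice of preimages of the $2^m$ words of length $m$ is shattered. By Proposition 4, one of them has length $\Omega(2^{m/2}/(ks))$.

**Remaining questions.** We have not determined the least order at which universality appears, or the dimension over fewer than four letters. The upper bound of Proposition 4 is proved only without product.

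## Appendix A. Proof of the Coding Lemma

Enumerate $\Omega^*$ effectively as $w_0,w_1,\dots$. For $r<t$, define the *agreement* of $r$ with $t$ as the largest $l\le t$ such that $w_r$ and $w_t$ belong to the same sets among $K_0,\dots,K_{l-1}$. For $t\ge1$, let $\rho(t)$ be the least $r<t$ of maximal agreement with $t$.

We define a sequence $\Pi_t$ of $2^t$ words. Start with $\Pi_0=(w_0)$. To obtain $\Pi_t$, append to $\Pi_{t-1}$ a copy of itself in which every entry $w_{\rho(t)}$ is replaced by $w_t$. Let $\kappa(0),\kappa(1),\dots$ be the infinite sequence that extends all the $\Pi_t$.

By induction, $\Pi_t$ contains $w_0,\dots,w_t$, so $\kappa$ is onto. Each stage makes finitely many membership tests, so $\kappa$ is computable when these tests are decidable.

Fix $i$. There are finitely many patterns of membership in $K_0,\dots,K_i$. Choose $t_0>i$ such that every pattern realized by some word is realized among $w_0,\dots,w_{t_0}$.

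For $t>t_0$, some $r<t$ has agreement at least $i+1$ with $t$. Hence $w_{\rho(t)}\in K_i$ iff $w_t\in K_i$, and the two halves of $\Pi_t$ have their members of $K_i$ in the same positions. This holds for every $t>t_0$, so $\kappa^{-1}(K_i)$ has period $2^{t_0}$. ∎
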